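\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[section]{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}

\title{Continuous Matrix Approximation When Rows Are Split Across Sites}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distributed matrix tracking, $m$ sites observe a growing matrix $A$ with $d$ columns, and a coordinator maintains a small matrix $B$ with $|\|Ax\|^2-\|Bx\|^2|\le\eps\|A\|_F^2$ for all unit vectors $x$. Ghashami, Phillips and Li achieve this with $O((md/\eps)\log(\beta N))$ words, for $N$ rows of squared norm in $[1,\beta]$, provided that each row arrives whole at one site. We remove this hypothesis and, for $d\gg1/\eps$, lower the cost as well. Let the entries of each row be divided among the sites in any way. If column $c$ is seen by $q_c$ sites and each row by at most $p$ sites, our randomized protocol is correct at all times and sends
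\[
\tilde O\Big(\Big(\sum_{c=1}^d\min\Big\{\frac{\sqrt{q_c}}{\eps},\frac1{\eps^2}\Big\}+\frac p{\eps^2}+m\Big)\log(\beta N)\Big)
\]
bits. With no restriction on the splits, this is optimal up to logarithmic factors for every assignment of columns to sites that allows a row to be split. In particular, a column-wise distributed matrix, a case those authors left open, costs $\tilde\Theta((d/\eps+m/\eps^2)\log(\beta N))$ bits. The protocol tolerates an adaptive adversary. Randomization is necessary, since deterministic protocols for split rows need $\Omega(N)$ bits.
\end{abstract}

\section{Introduction}

Much of the analysis of a data matrix $A$, including PCA, depends only on its covariance $A^\top A$. When the data is produced continuously at many sites, one would like a coordinator to have a good estimate of this covariance at all times without collecting the data.

Ghashami, Phillips and Li~\cite{GPL} introduced this problem. Their main theorem gives a deterministic protocol, P2, that sends $O((m/\eps)\log(\beta N))$ rows of $d$ words each. In P2 each site reports the heavy directions of its own matrix $A_j$. This works because every row arrives at a single site, so that $A^\top A=\sum_jA_j^\top A_j$.

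\paragraph{Motivation.}
Often no site sees a whole row. A row may be a snapshot of a network in which each monitor measures a few links, or a record whose attributes are produced by different services. Then $A^\top A$ contains cross terms $A_j^\top A_{j'}$ that no site can compute, and local covariance sketches say nothing about them. Row sampling can be adapted to this setting, but it transmits about $1/\eps^2$ full rows. The case in which each site reports fixed columns is posed as an open problem in~\cite{GPL}. We treat that case, the original one, and every mixture of the two.

\paragraph{Tracking a matrix with split rows.}
There are sites $S_1,\dots,S_m$ and a coordinator $C$. At step $t$ a row $a_t\in\mathbb R^d$ arrives, with $1\le\|a_t\|^2\le\beta$ as in~\cite{GPL}. Each of its nonzero entries is delivered to exactly one site. Thus $a_t=\sum_ja_{t,j}$, where $S_j$ receives the \emph{piece} $a_{t,j}$ and the pieces have disjoint supports. The split may change from row to row.

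The sites with a nonzero piece are the \emph{holders} of the row, and $p$ bounds their number. Each holder is told who the other holders are. If that information is unavailable, our protocol treats all sites as holders, and our upper bounds hold with $p=m$.

In each step every site may send one message to $C$. Then $C$ may query sites and receive their replies, adaptively and in any order. The exchange finishes before the next row arrives.

\begin{definition}[Tracking with split rows]
Let $A$ consist of the rows that have arrived so far. After every step, $C$ must hold a matrix $B$ with $O(1/\eps)$ rows such that
\begin{equation}\label{eq:goal}
\|A^\top A-B^\top B\|\le\eps\|A\|_F^2 .
\end{equation}
The cost of a protocol is its total communication.
\end{definition}

Condition~\eqref{eq:goal} is the requirement in Definition~1 of~\cite{GPL}, whose model is the case $p=1$.

\paragraph{Additional notation.}
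For matrices, $\|\cdot\|$ is the spectral norm. In formulas, rows are written as column vectors. The \emph{weight} of a row or piece is its squared norm.

A \emph{layout} is a family of nonempty sets $J_1,\dots,J_m$ covering $[d]$, such that the pieces of $S_j$ are always supported in $J_j$. The \emph{full layout}, with all $J_j=[d]$, imposes no restriction. Let $q_c$ be the number of sites with $c\in J_j$, and put
\[
\Phi=\sum_{c=1}^d\min\{\sqrt{q_c}/\eps,\ 1/\eps^2\}.
\]
Let $\mu\le\min\{m,d\}$ be the size of a largest matching between sites $j$ and columns $c\in J_j$. This is the largest number of holders that a row can have.

We let $N$ be the length of the stream and $L\ge2$ an integer with $\beta N\le2^L$. We assume $\eps\le1/2$, and write $\delta\le1/2$ for the failure probability. Put $\Lambda=\log(mdL/(\eps\delta))$. A \emph{word} has $O(\Lambda)$ bits. The notation $\tilde O,\tilde\Theta$ hides powers of $\Lambda$ only, so factors of $L$ are always shown.

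\paragraph{Our contributions.}
\begin{itemize}
\item In Sections~\ref{sec:block} and~\ref{sec:track} we give a protocol that sends $\tilde O((\Phi+p/\eps^2+m)L)$ bits (Theorem~\ref{thm:main}). It is not told the layout, and it is correct at all times against an adaptive adversary. For $d\ge\sqrt m/\eps$, it sends the equivalent of $\tilde O(\sqrt mL/\eps)$ rows under arbitrary splits. P2 sends $O(mL/\eps)$ rows and allows no splits.
\item In Section~\ref{sec:lower} we prove a matching lower bound for each individual layout with $\mu\ge2$ (Theorem~\ref{thm:lower}). Its complexity is $\tilde\Theta((\Phi+\mu/\eps^2+m)L)$. When the columns are partitioned among the sites, the term proportional to $d$ therefore does not depend on $m$.
\item We extend the protocol to sliding windows, for sites that can buffer a window (Corollary~\ref{cor:window}).
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
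\hline
Distribution of entries & P2~\cite{GPL} & Row sampling & This paper\\
\hline
Whole rows & $dm/\eps$ & $d/\eps^2$ & $d\sqrt m/\eps+1/\eps^2$\\
Fixed partition of columns & not applicable & $d/\eps^2$ & $d/\eps+m/\eps^2$ (tight)\\
Arbitrary splits & not applicable & $d/\eps^2$ & $d\sqrt m/\eps+\min\{m,d\}/\eps^2$ (tight)\\
\hline
\end{tabular}
\caption{Communication divided by $L$, up to powers of $\Lambda$, for $d\ge2$ and $2\le m\le1/\eps^2$.}
\end{table}

Three features of P2 are not retained. It is deterministic, which is impossible for split rows without linear communication (Theorem~\ref{thm:det}). Its error is one-sided, whereas we guarantee only~\eqref{eq:goal}. Finally, its bound has no factors of $\Lambda$, so our savings require $m$ to exceed a fixed power of $\Lambda$.

\section{Related Work}

Earlier work falls into two groups: tracking with whole rows, and one-time computation on distributed data.

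\paragraph{Tracking with whole rows.}
Besides P2, the paper~\cite{GPL} gives a sampling protocol that uses $\tilde O((d/\eps^2+m)L)$ words. It also asks whether $O(\sqrt mL/\eps)$ rows suffice, by analogy with the bounds of Huang, Yi and Zhang~\cite{HYZ} for counts and frequencies. Zhang et al.~\cite{ZHW} study distributed sliding windows, with a deterministic protocol whose cost scales as $md/\eps$ and sampling protocols whose cost scales as $d/\eps^2$. AeroSketch~\cite{Aero} reduces the update time of P2 and of the deterministic window protocol, while keeping communication $O((md/\eps)\log\|A\|_F^2)$.

\paragraph{One-time computation.}
The closest result is due to Huang, Lin, Zhang and Zhang~\cite{HLZZ}. For a stored matrix partitioned by rows, they achieve~\eqref{eq:goal} with $\tilde O(d\sqrt m/\eps)$ words. They also show that deterministic protocols need $\Omega(md/\eps)$ bits when $d\ge1/\eps$. A saving of $\sqrt m$ from randomization is thus familiar from~\cite{HYZ,HLZZ}. However, the protocol of~\cite{HLZZ} samples the singular vectors of each local matrix, so it also needs whole rows. Our contribution is the treatment of split rows and the dependence on the layout.

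Boutsidis, Woodruff and Zhong~\cite{BWZ} allow a matrix to be an arbitrary sum of local matrices. They compute a low-rank approximation in Frobenius norm once. Rahmani, Yassaee and Aref~\cite{RYA} estimate the covariance of a sub-Gaussian distribution from samples whose features are split among agents. These works address different guarantees and do not track a stream.

\paragraph{Other related work.}
We use several known techniques. Sampling rows by squared norm is due to Frieze, Kannan and Vempala~\cite{FKV}. Spending fewer samples on terms of smaller variance is the principle of multilevel Monte Carlo~\cite{Giles}. Harbrecht et al.~\cite{HHKS} apply it to blocks of a covariance matrix in a fixed wavelet basis. Removing leading directions to reduce variance appears in Hutch++~\cite{MMMW}. Lemma~\ref{lem:pilot} is a standard regularized sampling bound; see, for example,~\cite{CMM}. Dyadic blocks of a distributed stream are used for rank tracking in~\cite{HYZ}.

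Our lower bounds use symmetrization~\cite{PVZ}, the Gap-Hamming theorem~\cite{CR}, and the hardness of approximately summing distributed bits~\cite{HYZ,WZ}. Gap-Hamming was applied to a covariance matrix whose columns are held by two players in~\cite{CDGW}.

\section{Insights, Scales and Rounds}\label{sec:insights}

Normalize the covariance to a matrix $M$ of trace one. The error of a sample of $s$ rows is about $\sqrt{\|M\|/s}$. Hence $1/\eps^2$ samples are needed only for the heaviest directions. Once the top $r$ directions are removed, the norm is at most $1/r$, and about $1/(\eps^2r)$ samples suffice. A pilot sample of about $1/\eps$ rows identifies suitable directions at every scale $r\le1/\eps$.

At scale $r$ we must then multiply the covariance of $s\approx1/(\eps^2r)$ sampled rows by $r$ known vectors. For column $c$ there are two ways to do so. We can move its $s$ sampled entries to the coordinator, or exchange $r$ numbers with each of its $q_c$ sites. The cheaper way costs at most $\sqrt{q_crs}\approx\sqrt{q_c}/\eps$, whatever the scale. Adding up partial inner products across the holders of each row costs $prs\approx p/\eps^2$. These are the two main terms of our bound.

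\paragraph{Concentration.}
We use the matrix Freedman inequality~\cite[Theorem 1.2]{Tropp} in the following form. Let $\Delta_1,\Delta_2,\dots$ be martingale differences that are symmetric $d\times d$ matrices. Suppose that almost surely $\|\Delta_i\|\le\rho$ for all $i$, and $\|\sum_i\E[\Delta_i^2\mid\text{past}]\|\le v$. Then
\begin{equation}\label{eq:freedman}
\Pr\Big[\exists k:\ \Big\|\sum_{i\le k}\Delta_i\Big\|\ge z\Big]\le2d\exp\Big(-\frac{z^2}{2v+2\rho z/3}\Big).
\end{equation}

\paragraph{Rounds.}
The first row is sent to $C$. The rest of the stream is divided into rounds $i=0,1,\dots$, and round $i$ has scale $W=2^i$. Site $S_j$ keeps the weight $F_j$ that it has received in the round. It reports the counter $\min\{m,\lfloor mF_j/W\rfloor\}$ whenever this increases.

The first row that brings the sum of the counters to at least $m$ \emph{closes} the round. The coordinator collects that row and tells all sites to start the next round. The other rows of the round are called \emph{ordinary}.

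\begin{lemma}\label{lem:rounds}
The ordinary rows of round $i$ have total weight less than $2W$, and $\|A\|_F^2\ge W$ from the start of the round onward. There are at most $L+1$ rounds. Maintaining each one costs $O(m+d)$ words.
\end{lemma}

\begin{proof}
Pieces have disjoint supports, so the weight of a row is the sum of the weights of its pieces. Before the closing row the counters sum to less than $m$. Hence $\sum_jF_j<(m+m)W/m=2W$. After the closing row, $\sum_jF_j\ge W$. The first row has weight at least $1$, so by induction round $i$ starts with $\|A\|_F^2\ge2^i$. This forces $i\le L$.

Fewer than $m$ counter reports precede the closing row. That row causes at most $m$ further reports, one broadcast, and the transfer of at most $d$ entries.
\end{proof}

\section{Approximating a Stored Block}\label{sec:block}

We first solve a one-time problem. A \emph{block} $X$ is a list of vectors of norm at most $1$, with fixed-point entries of one word each. Every vector is stored in disjoint pieces by at most $p$ holders, who are known to $C$. For each column $c$, the coordinator also has a list of $\hat q_c\le q_c$ sites, which includes every site storing a nonzero entry in that column. The aim is to approximate
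\[
M=\frac1{|X|}\sum_{x\in X}xx^\top .
\]

\subsection{Multiplying by a Split Matrix}

\begin{lemma}\label{lem:product}
Suppose $C$ selects $y_1,\dots,y_s$ from $X$, with repetitions allowed, and has a $d\times r$ matrix $V$ of fixed-point words. It can compute $\sum_iy_iy_i^\top V$ exactly by exchanging
\[
O\Big(psr+\sum_c\min\{q_cr,s\}\Big)
\]
numbers, each of $O(\Lambda+\log s)$ bits.
\end{lemma}

\begin{proof}
Call column $c$ \emph{local} if $\hat q_cr\le s$. The computation has three steps.

First, for each local column $c$, the coordinator sends row $c$ of $V$ to the $\hat q_c$ listed sites. This also tells each site which of its columns are local. The coordinator then names each $y_i$ to its holders.

Second, each holder of $y_i$ sends its nonzero entries of $y_i$ in nonlocal columns. It also sends the contribution of its local entries to $z_i=V^\top y_i\in\mathbb R^r$. The coordinator can now compute $z_i$, and returns it to the holders.

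Third, row $c$ of the desired product is $\sum_iy_{i,c}z_i^\top$. For a nonlocal column, $C$ has all the terms. For a local column, each listed site sends the sum of the terms for which it stores $y_{i,c}$, and $C$ adds these sums.

A local column costs $O(\hat q_cr)$ numbers, and a nonlocal column costs $O(s)$. Each $y_i$ costs a further $O(pr)$. Every value sent is an index, an input, or a sum of at most $sd$ products of at most three inputs, which gives the bound on its length.
\end{proof}

\subsection{The Block Protocol}

Fix an accuracy $0<\eta\le1$ and a confidence parameter $\lambda\ge1$. In our application $\log(\lambda/\eta)=O(\Lambda)$, and we assume this so that all numbers fit in a word. Set
\[
K=\lceil\log_2(6/\eta)\rceil,\qquad \alpha=2^{-K},\qquad \zeta=\frac{\eta}{8\sqrt K},\qquad T=\frac{7\lambda}{\zeta^2}=\frac{448K\lambda}{\eta^2}.
\]
In Algorithm~\ref{alg:block}, all samples are drawn from $X$ uniformly, independently and with replacement. The covariance of a sample is the average of $yy^\top$ over its members.

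\begin{algorithm}[h]
\caption{\label{alg:block}$\textsf{Block}(X,\eta,\lambda)$ (at $C$)}
\begin{algorithmic}
\STATE Collect a pilot sample of $s_*=\lceil10\lambda/\alpha\rceil$ vectors in full. Let $M_*$ be its covariance.
\STATE Let $v_1,\dots,v_d$ be orthonormal eigenvectors of $M_*$, by decreasing eigenvalue.
\STATE Let $V_k$ have as columns the $v_i$ with $2^k\le i<2^{k+1}$.
\STATE Let $Q_k$ project onto the span of the $v_i$ with $i\ge2^k$.
\FOR{$k=0,\dots,K-1$}
\STATE Round $V_k$ to a fixed-point matrix $\tilde V_k$ with $\|\tilde V_k-V_k\|\le\eta/(8K)$.
\STATE Select, without collecting, a sample of $s_k=\lceil T/2^k\rceil$ vectors. Call its covariance $M_k$.
\STATE Compute $Z_k=M_k\tilde V_k$ by Lemma~\ref{lem:product}.
\ENDFOR
\STATE Return the symmetric part $\hat M$ of $\sum_{k<K}\big(Q_kZ_kV_k^\top+V_kZ_k^\top Q_{k+1}\big)$.
\end{algorithmic}
\end{algorithm}

If $2^k>d$, then $V_k$ is empty, $Q_k=0$, and that iteration is skipped. The pilot is too small to estimate $M$ to accuracy $\eta$. We use it only to obtain the following bound.

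\begin{lemma}\label{lem:pilot}
With probability at least $1-2de^{-\lambda}$, we have $\|Q_kMQ_k\|\le3\cdot2^{-k}$ for all $0\le k\le K$.
\end{lemma}

\begin{proof}
Put $\Gamma=M+\alpha I$. For a pilot vector $y$, let $Y=\Gamma^{-1/2}yy^\top\Gamma^{-1/2}$. Then $0\preceq Y\preceq I/\alpha$ and $\E Y\preceq I$, so $\E Y^2\preceq I/\alpha$. Apply~\eqref{eq:freedman} to the $s_*$ differences $Y-\E Y$, with $\rho=1/\alpha$, $v=s_*/\alpha$ and $z=s_*/2$. The exponent has magnitude $3s_*\alpha/28\ge\lambda$. So with the stated probability $M-M_*\preceq\Gamma/2$, that is,
\[
M\preceq2M_*+\alpha I .
\]
Since $M_*$ has trace at most $1$, its $i$th eigenvalue is at most $1/i$. Therefore $\|Q_kMQ_k\|\le2\cdot2^{-k}+\alpha\le3\cdot2^{-k}$.
\end{proof}

\begin{lemma}\label{lem:block}
With probability at least $1-2d(K+1)e^{-\lambda}$, Algorithm~\ref{alg:block} returns $\hat M$ with $\|\hat M-M\|\le\eta$. The number of words it sends is always
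\[
O\Big(\frac{d\lambda}{\eta}+\sum_c\min\{\sqrt{q_cT},\,T\}+pKT\Big).
\]
\end{lemma}

\begin{proof}
Condition on a pilot satisfying Lemma~\ref{lem:pilot}. For $k<K$ let $E_k=Q_k(M_k-M)Q_k$. This is an average of $s_k$ independent centered copies of $Y=Q_kyy^\top Q_k$. Here $0\preceq Y\preceq I$ and $\E Y^2\preceq Q_kMQ_k$. Also $2^k<6/\eta$, so $\zeta\le2^{-k}$. By~\eqref{eq:freedman},
\[
\Pr[\|E_k\|\ge\zeta]\le2d\exp\Big(-\frac{s_k\zeta^2}{6\cdot2^{-k}+2\zeta/3}\Big)\le2d\exp(-T\zeta^2/7)=2de^{-\lambda}.
\]
Assume from now on that $\|E_k\|\le\zeta$ for all $k<K$.

Let $P_k=V_kV_k^\top=Q_k-Q_{k+1}$. Then
\[
Q_kMQ_k-Q_{k+1}MQ_{k+1}=Q_kMP_k+P_kMQ_{k+1}.
\]
Summing over $k$ and using $Q_0=I$ gives
\[
M=\sum_{k<K}\big(Q_kMP_k+P_kMQ_{k+1}\big)+Q_KMQ_K .
\]
Without rounding, the algorithm would form $M'=\sum_{k<K}(Q_kM_kP_k+P_kM_kQ_{k+1})$. Thus
\[
M'-M=\sum_{k<K}E_kP_k+\Big(\sum_{k<K}Q_{k+1}E_kP_k\Big)^{\!\top}-Q_KMQ_K .
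\]
The $P_k$ project onto orthogonal subspaces, so $\sum_{k<K}\|P_kx\|\le\sqrt K$ for a unit vector $x$. Each of the two sums therefore has norm at most $\zeta\sqrt K=\eta/8$. The last term has norm at most $3\alpha\le\eta/2$. Since $\|M_k\|\le1$, rounding changes each of the $2K$ terms of $M'$ by at most $\eta/(8K)$. The total error is at most $\eta$. Taking the symmetric part does not increase it.

For the cost, the pilot takes $O((d+p)\lambda/\eta)$ words. We have $2^k\le T$, so $s_k\le2T/2^k$. By Lemma~\ref{lem:product}, iteration $k$ takes
\[
O\Big(pT+\sum_c\min\{q_c2^k,\,T/2^k\}\Big)
\]
words. For a fixed column, the sum of these minima over $k$ is at most $2T$. It is also at most $4\sqrt{q_cT}$, as one sees by splitting it into two geometric series at $2^k=\sqrt{T/q_c}$.
\end{proof}

\section{Distributed Matrix Tracking with Split Rows}\label{sec:track}

In each round the sites maintain a norm-weighted sample of the ordinary rows. The sampled pieces stay where they arrived. The coordinator knows who holds them, and runs Algorithm~\ref{alg:block} on dyadic blocks of the sample. Short blocks are numerous but need little relative accuracy, so tracking costs only logarithmic factors more than a single computation.

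\subsection{The Tracking Protocol}

Assume for now that $1/\eps$ is a power of two. Let $c_1$ be a sufficiently large absolute constant. In round $i$, with $W=2^i$, set
\begin{gather*}
\lambda=\Big\lceil c_1\log\frac{md(i+2)}{\eps\delta}\Big\rceil,\qquad n=\frac{2^{11}\lambda}{\eps^2},\qquad \tau=\frac Wn,\qquad \gamma=\frac{\eps}{128},\\
n_0=\frac{\eps n}{16},\qquad H=\log_2\frac{64}\eps,\qquad h=H+1 .
\end{gather*}
The sample is a list with room for $4n=2^Hn_0$ vectors. For $0\le l\le H$, its positions are divided into $2^{H-l}$ consecutive \emph{level-$l$ blocks} of length $2^ln_0$.

Algorithms~\ref{alg:site} and~\ref{alg:coord} describe one step. In them, to \emph{store} $a_t$ means that its holders obtain the pieces of a fixed-point vector $x_t$ with
\begin{equation}\label{eq:store}
\|x_t\|\le1,\qquad\|x_t-u_t\|\le\gamma,\qquad\text{where }u_t=a_t/\|a_t\|.
\end{equation}
This takes $O(p)$ words, since the holders only need to agree on an approximate norm. The first row and the closing rows are received by $C$ as vectors $\tilde a_t$ with $\|\tilde a_t-a_t\|\le\gamma\|a_t\|$. Appendix~\ref{app:precision} gives the rounding rules.

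\begin{algorithm}[h]
\caption{\label{alg:site}Tracking with split rows (at $S_j$, on piece $a_{t,j}$)}
\begin{algorithmic}
\STATE Let $w_{t,j}=\|a_{t,j}\|^2$, and update the counter of Section~\ref{sec:insights}.
\STATE Draw $\kappa_{t,j}\in\{\lfloor w_{t,j}/\tau\rfloor,\lceil w_{t,j}/\tau\rceil\}$ with mean $w_{t,j}/\tau$, using a fresh coin.
\IF{the counter increased or $\kappa_{t,j}>0$}
\STATE Send the counter and $\min\{\kappa_{t,j},4n+1\}$ to $C$.
\ENDIF
\STATE On first storing a nonzero entry of column $c$ in this round, send $c$ to $C$.
\STATE When the round closes, discard all stored pieces.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{\label{alg:coord}Tracking with split rows (at $C$)}
\begin{algorithmic}
\STATE Let $\kappa_t$ be the sum of the sample counts reported in this step.
\IF{$a_t$ closes the round}
\STATE Collect $\tilde a_t$ and start the next round with an empty list.
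\ELSIF{$\kappa_t$ more vectors would overflow the list}
\STATE Tell all sites to stop sampling until the round closes.
\ELSIF{$\kappa_t>0$}
\STATE Obtain the list of holders from one of them, and have them store $a_t$.
\STATE Append $\kappa_t$ references to $x_t$ to the list.
\FOR{each block $X$ that has just been filled, of any level $l$}
\STATE $\hat M_X\leftarrow\textsf{Block}(X,\,2^{-l}/h,\,\lambda)$.
\ENDFOR
\ENDIF
\end{algorithmic}
\end{algorithm}

The column announcements in Algorithm~\ref{alg:site} supply the lists of sites required in Section~\ref{sec:block}. For this reason the layout need not be known in advance.

\paragraph{Estimation by the coordinator.}
Suppose the list of round $i$ has length $s$. The binary expansion of $\lfloor s/n_0\rfloor$ partitions its first $n_0\lfloor s/n_0\rfloor$ positions into at most $h$ filled blocks. Let $G_i=\tau\sum_X|X|\hat M_X$, summed over those blocks. When the round closes, $G_i$ keeps its last value. The estimate of $A^\top A$ is
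\[
G=\sum_iG_i+\sum_t\tilde a_t\tilde a_t^\top ,
\]
where the second sum is over the first row and the closing rows.

We allow an \emph{adaptive adversary}, who chooses each row and its split within the layout after seeing all earlier messages and coin tosses.

\begin{lemma}\label{lem:error}
With probability at least $1-\delta$, we have $\|G-A^\top A\|\le\eps\|A\|_F^2$ after every step.
\end{lemma}

\begin{proof}
Fix a round $i$ and condition on the history before it. We bound four sources of error.

\emph{Sampling.} For each ordinary row and each site, put
\[
\Delta_{t,j}=(\tau\kappa_{t,j}-w_{t,j})\,u_tu_t^\top .
\]
Set $\Delta_{t,j}=0$ in steps after sampling has stopped. The row, its split, and whether it is ordinary are all determined before the coins of step $t$ are tossed. So the $\Delta_{t,j}$, in lexicographic order, are martingale differences.

We have $\|\Delta_{t,j}\|\le\tau$. If $f$ is the fractional part of $w_{t,j}/\tau$, the conditional variance of $\tau\kappa_{t,j}$ is $\tau^2f(1-f)\le\tau w_{t,j}$. By Lemma~\ref{lem:rounds} these variances sum to at most $2\tau W$. Apply~\eqref{eq:freedman} with $z=\eps W/16$. The exponent has magnitude at least $z^2/(8\tau W)=\lambda$. The same calculation applies to the scalars $\tau\kappa_{t,j}-w_{t,j}$. Hence, except with probability $(2d+2)e^{-\lambda}$, both martingales always have norm below $\eps W/16$.

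The scalar bound gives $\tau\sum_{t,j}\kappa_{t,j}<3W$, so the list never overflows. Since $\sum_jw_{t,j}u_tu_t^\top=a_ta_t^\top$, the matrix bound gives
\[
\Big\|\tau\sum_t\kappa_tu_tu_t^\top-\sum_ta_ta_t^\top\Big\|\le\eps W/16
\]
for every prefix of the ordinary rows of the round.

\emph{Rounding.} By~\eqref{eq:store}, $\|x_tx_t^\top-u_tu_t^\top\|\le2\gamma$. Over the whole list this contributes at most $4n\tau\cdot2\gamma=\eps W/16$.

\emph{The unfilled block.} Fewer than $n_0$ vectors are left out of $G_i$. They contribute at most $\tau n_0=\eps W/16$.

\emph{Filled blocks.} Each call to \textsf{Block} uses fresh coins on a block that is already determined, so Lemma~\ref{lem:block} applies to it. If all calls succeed, a level-$l$ block contributes at most $\tau\cdot2^ln_0\cdot2^{-l}/h=\eps W/(16h)$. At most $h$ blocks are used.

There are fewer than $2^{H+1}$ calls, each with $K=O(h)$. So the round fails with probability $O(dh/\eps)e^{-\lambda}$. This is at most $\delta/(i+2)^2$ when $c_1$ is large enough, and these bounds sum to less than $\delta$.

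If no round fails, each $G_i$ is always within $\eps2^i/4$ of $\sum_ta_ta_t^\top$, taken over the ordinary rows of round $i$ so far. During round $i$ these errors add up to at most $\eps2^i/2\le\eps\|A\|_F^2/2$, by Lemma~\ref{lem:rounds}. The first and closing rows add at most $3\gamma\|A\|_F^2\le\eps\|A\|_F^2/2$.
\end{proof}

\paragraph{Communication analysis.}
Because the list has bounded length, the next bound holds for every outcome of the coins.

\begin{lemma}\label{lem:cost}
Each round uses $O(\Lambda^4\Phi+\Lambda^5p/\eps^2+m)$ words.
\end{lemma}

\begin{proof}
Note that $h,\lambda=O(\Lambda)$ and $\Phi\ge d/\eps$. Maintaining the round and handling a possible overflow cost $O(m+d)$. At most $4n$ rows are stored, at $O(p)$ words each. Column $c$ is announced at most
\[
\min\{q_c,4n\}\le\min\{\sqrt{4nq_c},\,4n\}
\]
times, so all announcements together cost $O(\lambda\Phi)$.

At level $l$ there are at most $2^{H-l}$ calls to \textsf{Block}. Their parameters are $\eta_l=2^{-l}/h$, $K=O(h)$ and $T_l=O(h^3\lambda4^l)$. Since $2^H=64/\eps$,
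\[
\sum_l\frac{2^{H-l}}{\eta_l}=O\Big(\frac{h^2}{\eps}\Big),\qquad
\sum_l2^{H-l}\sqrt{T_l}=O\Big(\frac{h^{5/2}\sqrt\lambda}{\eps}\Big),\qquad
\sum_l2^{H-l}T_l=O\Big(\frac{h^3\lambda}{\eps^2}\Big).
\]
By Lemma~\ref{lem:block}, all calls together cost
\[
O\Big(\frac{dh^2\lambda}\eps+\sum_c\min\Big\{\frac{h^{5/2}\sqrt{\lambda q_c}}\eps,\frac{h^3\lambda}{\eps^2}\Big\}+\frac{ph^4\lambda}{\eps^2}\Big),
\]
which is within the claimed bound.
\end{proof}

It remains to turn $G$ into a sketch. Among its $1/\eps$ largest eigenvalues, keep those that are positive. For each such eigenvalue $\theta$, with unit eigenvector $v$, let $\sqrt\theta\,v$ be a row of $B$. By Lemma~\ref{lem:error} and Weyl's inequality, every discarded eigenvalue lies between $-\eps\|A\|_F^2$ and $2\eps\|A\|_F^2$. Hence $\|A^\top A-B^\top B\|\le3\eps\|A\|_F^2$. Running the protocol with the power of two in $(\eps/6,\eps/3]$ as its accuracy proves our main theorem.

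\begin{theorem}\label{thm:main}
For every layout, and for rows with at most $p$ holders, the protocol above always sends
\[
O\big((\Lambda^4\Phi+\Lambda^5p/\eps^2+m)\,L\big)
\]
words of $O(\Lambda)$ bits. With probability at least $1-\delta$, it maintains a matrix $B$ with $O(1/\eps)$ rows such that
\[
\big|\|Ax\|^2-\|Bx\|^2\big|\le\eps\|A\|_F^2
\]
at all times and for all unit vectors $x$. This holds against an adaptive adversary. The protocol uses only private coins, and needs to know only $m$, $d$, $\eps$ and $\delta$.
\end{theorem}

\paragraph{Space at the sites.}
Between steps, a site keeps its pieces of at most $4n=O(\Lambda/\eps^2)$ rows. Pieces are disjoint, so the stored samples occupy $O(\Lambda d/\eps^2)$ words over all sites together.

\subsection{Sliding Windows}

We now let $A$ consist of the last $w$ rows, and take $L$ with $\beta w\le2^L$. We divide time into periods of $w$ steps and use the forward and backward decomposition of Cormode and Yi~\cite{CY}.

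\begin{corollary}\label{cor:window}
Suppose all parties know the current step and each site can buffer its pieces for one period. Then the window can be tracked with $\tilde O((\Phi+p/\eps^2+m)L)$ words per period, where a word now has $O(\Lambda+\log w)$ bits. For each period, \eqref{eq:goal} holds throughout it with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
Run a fresh instance of Theorem~\ref{thm:main} during each period. When the period ends, simulate a second instance on its rows in reverse order, and let $C$ record the output at every position. Use failure probability $\delta/2$ for each instance.

For the simulation, each site draws its coins in advance. It tells $C$ the next position at which it would speak if undisturbed, and renews this after every exchange in which it takes part. The coordinator moves to the earliest announced position and includes that position in its queries. This reproduces the protocol exactly, with $O(m)$ extra words plus $O(1)$ per message.

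Every window is a suffix of the previous period followed by a prefix of the current one. Stack the two corresponding sketches. Both the error bounds and the squared Frobenius norms add.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We show that each of the three terms in Theorem~\ref{thm:main} is needed. Fix a layout. Assume $\eps\le\eps_0$ for a small absolute constant $\eps_0\le1/40$, and $L\ge12\log_2(md/\eps)$. Take $\delta=0.01$ in the definition of $\Lambda$.

Call a protocol \emph{valid} if, for every fixed stream with $\beta N\le2^L$ and every fixed time, it satisfies~\eqref{eq:goal} with probability at least $0.99$. Let $b$ be the largest number of bits that it sends on such streams. We allow all parties to know the layout and the current step, to share their coins, and to use unlimited memory. Our hard streams are short and have geometrically growing weights.

Messages are nonempty bit strings. A \emph{transcript} lists them together with their steps, sites and directions, so it also accounts for information conveyed by silence. Annotating each bit with these data and an end-of-message flag shows that there are at most $(8mN+1)^b$ transcripts.

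For fixed coins, a site's behavior depends only on its own input and the messages it has received. Therefore, when the sites' inputs range over a product set, the inputs producing a given transcript also form a product set. We call this the \emph{rectangle property}.

\subsection{The Cost of Columns}

\begin{lemma}\label{lem:lb-col}
If $d\ge2$, a valid protocol has $b=\Omega(\Phi L/\Lambda^2)$. For the full layout this holds even if no row is split.
\end{lemma}

\begin{proof}
Let $c_0$ be a column with the least $q_c$. The other columns contribute at least $\Phi/2$ to $\Phi$. Group them by $g=\lfloor\log_4\min\{q_c,\eps^{-2}\}\rfloor$. There are $O(\Lambda)$ groups, so one group $D$ has $|D|2^g/\eps=\Omega(\Phi/\Lambda)$. Set
\[
q=\min\{4^g,\lfloor(40\eps)^{-2}\rfloor\},\qquad r=\Big\lfloor\frac1{40\eps\sqrt q}\Big\rfloor\ge1,\qquad U=q|D|,\qquad R=\lfloor L/6\rfloor .
\]
Since $4^g\le\eps^{-2}$, we have $q=\Omega(4^g)$. Hence $rU=\Omega(\Phi/\Lambda)$.

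\emph{The stream.} There are epochs $e=0,\dots,R-1$, each consisting of $r$ batches of $q$ rows. A row of epoch $e$ is $2^e$ times a vector with $\sqrt{|D|}$ in column $c_0$, independent uniform signs in the columns of $D$, and zeros elsewhere.

For each $c\in D$ fix $q$ distinct sites that see $c$. The $i$th of them receives entry $c$ of the $i$th row of every batch. The entries of column $c_0$ are delivered in any fixed way allowed by the layout. In the full layout we may give the whole $i$th row to $S_i$. We have $N\le R/\eps^2$ and $\beta N\le8^Rd/\eps^2\le2^L$.

\emph{What the coordinator learns.} Let $\Pi$ be the complete transcript together with the coins. Fix a batch in epoch $e$, and let $\sigma_c$ be the sum of its $q$ signs in column $c\in D$. During this batch, entry $(c,c_0)$ of $A^\top A$ changes by $4^e\sqrt{|D|}\,\sigma_c$. Up to the end of the epoch, $\|A\|_F^2\le\frac83|D|qr4^e$.

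Subtract the estimates before and after the batch and read column $c_0$. With probability at least $0.98$, this gives a function $\hat\sigma$ of $\Pi$ with
\[
\|\hat\sigma-\sigma\|\le\tfrac{16}3\eps qr\sqrt{|D|}\le\tfrac2{15}\sqrt U .
\]
Let $\sigma'$ be an independent copy of $\sigma$ conditionally on $\Pi$. With probability at least $0.96$, we have $\|\sigma-\sigma'\|^2\le\frac{16}{225}U$. On the remaining event we use $\|\sigma-\sigma'\|^2\le2\|\sigma\|^2+2\|\sigma'\|^2$, the bound $\E\|\sigma\|^4\le3U^2$, and Cauchy--Schwarz. This gives
\[
2\sum_{c\in D}\E\,\Var[\sigma_c\mid\Pi]=\E\|\sigma-\sigma'\|^2\le\tfrac{16}{225}U+4\sqrt{0.04\cdot3}\;U\le\tfrac32U .
\]

\emph{Information.} The sites have independent inputs. By the rectangle property these remain independent given $\Pi$. The signs in $\sigma_c$ belong to distinct sites, so their conditional variances add. For a sign $y$ we have $\Var[y\mid\Pi]=1-\E[y\mid\Pi]^2$. Summing over the $U$ signs of the batch gives
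\[
\sum_y\E\big(\E[y\mid\Pi]^2\big)\ge U/4 .
\]
By Pinsker's inequality, $I(y;\Pi)\ge\frac12\E(\E[y\mid\Pi]^2)$, measured in nats. All signs in the stream are independent of each other and of the coins. Summing over all $Rr$ batches therefore yields
\[
b\ln(8mN+1)\ \ge\ I(\text{all signs};\Pi)\ \ge\ \sum_yI(y;\Pi)\ \ge\ RrU/8 .
\]
Since $\ln(8mN+1)=O(\Lambda)$, the lemma follows.
\end{proof}

\subsection{The Cost of Splitting Rows}

We use the following theorem of Chakrabarti and Regev~\cite[Theorem 2.6]{CR}. Alice holds $x\in\{\pm1\}^n$, Bob holds $y\in\{\pm1\}^n$, and $|\langle x,y\rangle|\ge2\sqrt n$. Finding the sign of $\langle x,y\rangle$ with error probability at most $1/3$ requires $\Omega(n)$ bits. By Yao's minimax principle, there is a distribution $\nu$ on such pairs under which every deterministic protocol with error at most $1/3$ uses $\Omega(n)$ bits.

\begin{lemma}\label{lem:lb-row}
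For $2\le p\le\mu$, a protocol that is valid for rows with at most $p$ holders has $b=\Omega(pL/(\eps^2\Lambda))$.
\end{lemma}

\begin{proof}
Put $k=p-1$, $n=\lfloor1/(25\eps^2)\rfloor$ and $R=\lfloor L/6\rfloor$. Take a matching of size $p$, and relabel its sites and columns $0,\dots,k$.

The stream has $R$ independent epochs of $n$ rows. For epoch $e$, draw $x$ from the first marginal of $\nu$. Then draw $y_1,\dots,y_k$ independently from $\nu$ conditioned on $x$. Site $0$ receives the column $2^e\sqrt k\,x$, and site $i\ge1$ receives the column $2^ey_i$. All other entries are zero. Again $\beta N\le8^Rd/\eps^2\le2^L$.

At the end of epoch $e$ we have $\|A\|_F^2\le\frac83kn4^e$. Subtract the exact covariance of the earlier epochs from the coordinator's estimate, read column $0$, and divide by $4^e\sqrt k$. If~\eqref{eq:goal} holds, this gives estimates $z_i$ with
\[
\sum_{i=1}^k(z_i-\langle x,y_i\rangle)^2\le8\eps^2kn^2 .
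\]
The fraction of indices with error at least $2\sqrt n$ is then at most $2\eps^2n\le0.08$. So for a uniform $i$, the sign of $z_i$ is wrong with probability at most $0.09$.

Now let Alice and Bob receive $(x,y)\sim\nu$. With shared coins they choose a uniform epoch $e$, a uniform $i\in[k]$, and all inputs of the earlier epochs. Both simulate those epochs without communication. In epoch $e$, Bob plays site $i$ with $y_i=y$. Alice plays everyone else, and draws the other $y_{i'}$ conditionally on $x$.

Whatever $e$ and $i$ are, the simulated stream is distributed as the stream above through epoch $e$. So site $i$ exchanges at most $b/(Rk)$ bits in expectation during epoch $e$.

To simulate the clock, Bob announces the next step at which he would speak if undisturbed. He does so at the start and after each exchange, and Alice attaches the step to each message. The expected cost is $O((1+b/(Rk))\log n)$.

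Stop the simulation if it exceeds ten times this bound. The total error is then at most $0.19$, and we can fix the coins. Hence $1+b/(Rk)=\Omega(n/\log n)$. For small enough $\eps_0$ this gives $b=\Omega(Rkn/\log n)$.
\end{proof}

\subsection{Optimality}

The last term comes from detecting growth of the total weight. Its proof is in Appendix~\ref{app:sites}.

\begin{lemma}\label{lem:lb-site}
A valid protocol has $b=\Omega(mL/\Lambda)$, even if no row is split.
\end{lemma}

Taking the largest of the bounds in Lemmas~\ref{lem:lb-col}, \ref{lem:lb-row} and~\ref{lem:lb-site} gives the following.

\begin{theorem}\label{thm:lower}
Let $\eps\le\eps_0$ and $L\ge12\log_2(md/\eps)$. For every layout with $\mu\ge2$, every valid protocol sends
\[
\Omega\big((\Phi+\mu/\eps^2+m)\,L/\Lambda^2\big)
\]
bits in the worst case. For the full layout and any $2\le p\le\mu$, the bound holds with $p$ in place of $\mu$ on streams whose rows have at most $p$ holders.
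\end{theorem}

Both statements match Theorem~\ref{thm:main} up to powers of $\Lambda$. If the columns are partitioned among $m\ge2$ sites, then $\Phi=d/\eps$ and $\mu=m$. The complexity of that case is therefore $\tilde\Theta((d/\eps+m/\eps^2)L)$.

Finally, the usual fooling-set argument for equality shows that P2 has no deterministic analogue for split rows.

\begin{theorem}\label{thm:det}
If $\mu\ge2$ and $\eps<1/8$, every deterministic protocol sends $\Omega(N)$ bits on some stream of $N$ rows with $\beta=2$.
\end{theorem}

\begin{proof}
Give columns $x,y\in\{\pm1\}^N$ to two matched sites. The coordinator can simulate all other sites. By the Gilbert--Varshamov bound, there are $2^{\Omega(N)}$ sign vectors with pairwise inner products at most $N/2$.

Suppose two of them, $x$ and $x'$, give the same transcript on inputs $(x,x)$ and $(x',x')$. By the rectangle property, $(x,x')$ gives that transcript too. The off-diagonal covariance entry is $N$ for $(x,x)$ and at most $N/2$ for $(x,x')$. The permitted error is $2\eps N<N/4$, a contradiction.

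So there are $2^{\Omega(N)}$ transcripts. Time stamps are nondecreasing, so $b$ bits allow at most $2^{O(b)}\binom{N+b}{b}$ transcripts. This forces $b=\Omega(N)$.
\end{proof}

\section{Conclusion}

We have determined, up to logarithmic factors, the communication needed to track a matrix whose rows are split across sites. Each time the weight doubles, a column seen by $q$ sites costs $\min\{\sqrt q/\eps,1/\eps^2\}$, and splitting rows among $p$ sites adds $p/\eps^2$. In high dimension, arbitrary splits can thus be handled with less communication than P2 uses for whole rows. It remains open to find the exact logarithmic factors, and to handle entries of one row that arrive at different times.

\appendix

\section{Proof of Lemma~\ref{lem:lb-site}}\label{app:sites}

\begin{proof}
Use $R=\lfloor L/(2\log_2(10m))\rfloor\ge1$ epochs of $m$ steps. At step $j$ of epoch $e$, site $S_j$ receives a row with one nonzero entry, in a fixed column of $J_j$. The row is either \emph{light}, of weight $1$, or \emph{heavy}, of weight $w=(10m)^{e+1}$. Then $\beta N\le(10m)^{2R}\le2^L$. All earlier epochs, together with $m$ light rows, weigh at most
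\[
m\sum_{i=0}^e(10m)^i\le w/9 .
\]

Fix the inputs of the earlier epochs and a site $S_j$. Consider three executions of epoch $e$ with the same coins. In the first all rows are light, in the second all are heavy, and in the third only row $j$ is heavy. Call $S_j$ \emph{idle} if it exchanges no message during the epoch.

Suppose $S_j$ is idle in the first two executions. The third agrees with the first before step $j$. At step $j$, site $S_j$ has the same view as in the second execution, so it stays silent. Every other party then has the same view as in the first execution. So after step $j$ the coordinator gives the same answer in the first and third executions.

The relevant diagonal entry of $A^\top A$ is at most $w/9$ in one of these and at least $w$ in the other. The permitted errors are at most $10\eps w/9$, so one of the two answers is wrong. Hence $S_j$ is idle in both of the first two executions with probability at most $0.02$.

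Now make each epoch all light or all heavy by an independent fair coin. In each epoch, each site exchanges a message with probability at least $0.49$. Thus $b\ge0.49\,mR=\Omega(mL/\Lambda)$.
\end{proof}

\section{Finite Precision}\label{app:precision}

As in~\cite{GPL}, local computation is on real numbers. We check here that everything transmitted fits in words of $O(\Lambda)$ bits. We use floating-point numbers with self-delimiting exponents. The exponents that occur have magnitude $O(L+\log(md/\eps))$, so they take $O(\Lambda)$ bits.

\paragraph{First and closing rows.}
Entries of magnitude below $\gamma/(2\sqrt d)$ are dropped. The others are sent with relative error at most $\gamma/2$. Since $\|a_t\|\ge1$, we get
\[
\|\tilde a_t-a_t\|\le\gamma/2+\gamma\|a_t\|/2\le\gamma\|a_t\|.
\]

\paragraph{Stored rows.}
Each holder sends a number between $w_{t,j}$ and $(1+\gamma/4)w_{t,j}+\gamma/(4m)$. The sum of these numbers lies between $\|a_t\|^2$ and $(1+\gamma/2)\|a_t\|^2$. The coordinator rounds its square root up to a number $\xi$ with
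\[
\|a_t\|\le\xi\le(1+\gamma/2)\|a_t\|,
\]
and returns $\xi$ together with a label for the row. Each holder truncates the entries of $a_{t,j}/\xi$ toward zero, keeping $\lceil\log_2(2\sqrt d/\gamma)\rceil$ binary places. The resulting $x_t$ has norm at most $1$. Scaling and truncation each move it by at most $\gamma/2$ from $u_t$, which gives~\eqref{eq:store}.

\paragraph{Blocks.}
In Algorithm~\ref{alg:block} it suffices to round each entry of $V_k$ to within $\eta/(8Kd)$. Every call has $1/\eta=O(h/\eps)$, so these entries fit in a word. All sample sizes and list positions are polynomial in $\lambda/\eps$. Lemma~\ref{lem:product} therefore transmits only numbers of $O(\Lambda)$ bits.

\end{document}
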